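# Vector quantization under informative censoring with bounded bias: extra codepoints replace identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quantization of a bounded random vector with one right censored component, when censoring may depend on the lifetime and on the covariates. The target distribution, truncated at a horizon when Kaplan-Meier weights are used, is then not identifiable. Suppose only that the multiplicative bias of the weights varies by a factor at most $\Lambda$. We show that the optimal $K$-point quantizer of the biased distribution is, under the true distribution, at least as good as the best $k$-point quantizer as soon as $K\ge\Lambda k$. No method has this guarantee with fewer than $\Lambda(k-1)+1$ points. For $K>\Lambda k$, the empirical quantizer exceeds the best $k$-point distortion by $O(\log^2 n/n)$, without a margin condition and with constants free of the dimension. For fixed $\Lambda$ and a fixed level of censoring, $K=\lceil 2\Lambda k\rceil$ gives the rate $k\log^2n/n$, which is optimal in high dimension up to the logarithmic factor. A greedy algorithm using $\lceil k\log n\rceil$ further points satisfies the same bounds and runs in polynomial time in fixed dimension.

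**Key words:** Quantization, k-means, informative censoring, Kaplan-Meier estimator, sensitivity analysis, fast rates.

**Short title:** Quantization under informative censoring.

## 1 Introduction

Vector quantization summarizes a distribution by $k$ points, and k-means clustering is its empirical counterpart (see [Linder, 2002]). [Gribkova, 2015] extended both to a vector $(T,X)$, where $T\ge0$ is a lifetime and $X\in\mathbb R^d$ is a vector of covariates. The lifetime is censored by a variable $C\ge 0$, so that the data are i.i.d. copies $(Y_i,\delta_i,X_i)_{1\le i\le n}$ of

$$(Y,\delta,X)=(\min(T,C),\mathbb 1_{T\le C},X).$$

That article minimizes a distortion with Kaplan-Meier weights and proves that the excess distortion is $O(\log n/\sqrt n)$. It relies on the identifiability assumptions of [Stute, 1993]:

$$T \text{ and } C \text{ are independent},\qquad P(T\le C\mid T,X)=P(T\le C\mid T).\tag{1}$$

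These assumptions are doubtful in the two applications which motivate the method, disease subtypes and insurance risk classes. Patients leave a study because of their condition, and policyholders in good health are more inclined to cancel a contract. Without an assumption of this kind, the law of $T$ cannot be recovered ([Tsiatis, 1975]). One remedy is to model the dependence, as in [Zheng and Klein, 1995], [Czado and Van Keilegom, 2023] or [Tedesco, 2026]. Another is to bound the bias of the weights and to report a range of answers, as [Tan, 2006] and [Aronow and Lee, 2013] do in related problems.

We show that, for quantization, a bound on the bias is enough to reach the optimal distortion, provided that the codebook is enlarged. Let $\Lambda$ bound the ratio between the largest and the smallest values of the bias, so that $\Lambda=1$ under (1). For bounded $(T,X)$, with the truncation used in [Gribkova, 2015], we obtain three results.

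- The $K$-point quantizer designed on the biased distribution has true distortion at most $\max(1,\Lambda k/K)$ times that of the best $k$-point quantizer, for every $k\le K$. Informative censoring therefore costs at most $\log_2\Lambda$ bits, up to rounding, in every dimension.
- The factor $\Lambda$ is sharp. With fewer than $\Lambda(k-1)+1$ points, no estimator reaches the best $k$-point distortion for all such laws, however large the sample.
- When $K>\Lambda k$, the statistical error is $O(\log^2n/n)$, with constants that do not depend on $d$.

To our knowledge, the third result is new even for complete data, where one extra codepoint is enough. With exactly $k\ge3$ points, the minimax rate is $n^{-1/2}$ ([Bartlett et al., 1998]). For its dependence on $k$, see [Appert and Catoni, 2021] in Hilbert spaces and [arXiv:2612.45100] in fixed dimension. Rates close to $1/n$ were obtained under conditions on the distribution by [Antos et al., 2005] and [Levrard, 2015].

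Some related ideas appear elsewhere. Extra centers are a standard way to improve approximation ratios in combinatorial optimization (see [Makarychev et al., 2016]). The effect of designing a quantizer for the wrong density was studied at high resolution by [Bucklew, 1984] and [Gray and Linder, 2003]. In classification, [Bousquet and Zhivotovskiy, 2021] showed that a small advantage given to the learner, the right to abstain, can replace a margin condition.

Section 2 proves an exchange inequality for optimal quantizers. Section 3 describes the model, and Section 4 gives the upper bounds. The algorithm is presented in Section 5 and the lower bounds in Section 6. Section 7 contains the proof of the exponential inequality. All results concern the distortion of the codebook. We do not address the labelling of censored subjects.

## 2 Vector quantization

A codebook is a finite nonempty set $A\subset\mathbb R^{d+1}$, which we identify with its nearest neighbor quantizer. A $K$-point codebook has at most $K$ elements. For a finite measure $\nu$ with bounded support, we write $\nu\varphi=\int\varphi\,d\nu$ and

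$$\ell_A(z)=\min_{c\in A}\|z-c\|^2,\qquad D(\nu,A)=\nu\ell_A,\qquad D_K^*(\nu)=\min_{|A|\le K}D(\nu,A).$$

Projecting a codepoint on the convex hull of the support of $\nu$ does not increase its distance to any point of the support. Hence the minimum is attained in this hull, and optimal codebooks will always be chosen there.

We write $f_+=\max(f,0)$ and $f_-=\max(-f,0)$. The next lemma compares the loss of an optimal codebook where a smaller competitor does better with its gain where the competitor does worse. The proof is a swap argument, of the kind used for local search by [Arya et al., 2004].

**Lemma 1.** *Let $A$ be an optimal $K$-point codebook for $\nu$, let $B$ be any $k$-point codebook with $k\le K$, and put $f=\ell_A-\ell_B$. Then*

$$\nu f_+\le\frac kK\,\nu f_-.\tag{2}$$

*Proof.* Write $A=\{c_1,\dots,c_K\}$, with repetitions if necessary. Let $V_1,\dots,V_K$ be a Voronoi partition, and put $v_j=\int_{V_j}f_-\,d\nu$. Let $S$ consist of the indices of the $k$ smallest $v_j$, so that $\sum_{j\in S}v_j\le(k/K)\nu f_-$.

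The codebook $A'=B\cup\{c_j:j\notin S\}$ has at most $K$ points. On $V_j$ with $j\notin S$, we have $\ell_{A'}\le\min(\ell_A,\ell_B)=\ell_A-f_+$. On $V_j$ with $j\in S$, we have $\ell_{A'}\le\ell_B=\ell_A-f_++f_-$. By optimality of $A$,

$$0\le D(\nu,A')-D(\nu,A)\le-\nu f_++\sum_{j\in S}v_j,$$

which proves (2). □

## 3 Quantization under informative censoring

From now on, $\|(T,X)\|\le R$ almost surely, and (1) is not assumed. We fix $\tau$ with $P(T\le\tau)>0$. As in [Gribkova, 2015], the target is the law $P^\tau$ of $(T,X)$ given $T\le\tau$. The probability of being uncensored,

$$\pi(t,x)=P(T\le C\mid T=t,X=x),$$

is unknown and in general not identifiable.

We first recall what the Kaplan-Meier estimator does in this setting. Whenever it is used, we suppose that the subdistributions of $Y$ on $\{\delta=0\}$ and $\{\delta=1\}$ have no common atom. There are then independent, possibly infinite, variables $T^*$ and $C^*$ such that $(\min(T^*,C^*),\mathbb 1_{T^*\le C^*})$ has the law of $(Y,\delta)$ ([Tsiatis, 1975], [Miller, 1977]). Their hazard measures are $P(Y\in ds,\delta=1)/P(Y\ge s)$ and $P(Y\in ds,\delta=0)/P(Y\ge s)$. Let $F^*$ and $G^*$ be their distribution functions. The Kaplan-Meier estimator $\hat G$, computed from $(Y_i,1-\delta_i)_{1\le i\le n}$, estimates $G^*$.

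We treat two choices of weights $\hat w$ together. Each comes with a limit $w$ and a constant $h$.

- **Kaplan-Meier weights.** Here $\hat w(t)=1/(1-\hat G(t-))$ and $w(t)=1/(1-G^*(t-))$. We put $h=P(Y\ge\tau)$ and assume $h>0$.
- **Unit weights.** Here $\hat w=w=1$ and $h=1$. The value $\tau=\infty$ is allowed, so that no truncation is needed.

In both cases $w\le1/h$ on $[0,\tau]$. Define the measure $\hat\mu_n$ by

$$\hat\mu_n\varphi=\frac1n\sum_{i=1}^n\delta_i\,\hat w(Y_i)\,\mathbb 1_{Y_i\le\tau}\,\varphi(Y_i,X_i).\tag{3}$$

Its mass is at most one, since for the first choice the coefficients are the masses given to the observations by the Kaplan-Meier estimator ([Satten and Datta, 2001]). The empirically optimal codebook $\hat A_K$ is a measurable choice of an optimal $K$-point codebook for $\hat\mu_n$. We take $\hat A_K=\{0\}$ if $\hat\mu_n=0$. With Kaplan-Meier weights, this is exactly the quantizer of [Gribkova, 2015], run with $K$ points.

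Let $\mu_n$ be given by (3) with $w$ in place of $\hat w$, and let $\mu$ be its expectation. The mass of $\mu$ is also at most one, and

$$d\mu=g\,dP^\tau,\qquad g(t,x)=P(T\le\tau)\,w(t)\,\pi(t,x).$$

We call $g$ the bias function. In place of (1), we consider the following condition, where $\Lambda\ge1$.

**Condition $H(\Lambda)$.** *There is $a>0$ such that $a\le g\le\Lambda a$, $P^\tau$-almost surely.*

Necessarily $a\le1$. Here are three situations where the condition holds.

1. Under (1), Kaplan-Meier weights give $g=P(T\le\tau)$, so $H(1)$ holds.

2. If $\pi\ge p>0$, unit weights satisfy $H(1/p)$. Nothing else is required of the censoring mechanism.

3. Suppose that, given $(T,X)$, the variable $C$ has a hazard rate $\lambda(s\mid T,X)$ at times $s<\min(T,\tau)$. Suppose that this rate lies between two integrable functions $\lambda_1(s)$ and $\lambda_2(s)$. The hazard rate $\lambda^*$ of $C^*$ is its average over the subjects at risk, so it obeys the same bounds. Therefore $\log(w\pi)=\int_0^t(\lambda^*-\lambda)$ lies between $-\int_0^\tau(\lambda_2-\lambda^*)$ and $\int_0^\tau(\lambda^*-\lambda_1)$. Kaplan-Meier weights thus satisfy $H(\Lambda)$ with

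$$\Lambda=\exp\int_0^\tau(\lambda_2(s)-\lambda_1(s))\,ds.\tag{4}$$

The part $\lambda_1$ of the censoring which is common to all subjects does not contribute to (4).

To cover arbitrary mechanisms, we measure the failure of the condition by

$$\Delta(a,\Lambda)=\int\Big[\Big(1-\frac ga\Big)_++\Big(\frac g{\Lambda a}-1\Big)_+\Big]dP^\tau.$$

This quantity vanishes exactly when $a\le g\le\Lambda a$ almost surely.

## 4 Performance of the empirical design

Theorem 1 concerns the quantizer designed on the limit $\mu$. Theorem 2 is its finite sample version, and Corollary 1 gives the resulting rate.

### 4.1 The limiting quantizer

**Theorem 1.** *Assume $H(\Lambda)$, and let $A_K$ be an optimal $K$-point codebook for $\mu$. For every $k\le K$,*

$$D(P^\tau,A_K)\le\max\Big(1,\frac{\Lambda k}K\Big)D_k^*(P^\tau).$$

*In particular, $D(P^\tau,A_K)\le D_k^*(P^\tau)$ whenever $K\ge\Lambda k$.*

*Proof.* Let $B$ be an optimal $k$-point codebook for $P^\tau$. Put $f=\ell_{A_K}-\ell_B$ and $\rho=\Lambda k/K$. By Lemma 1,

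$$P^\tau f_+\le\frac{\mu f_+}a\le\frac kK\,\frac{\mu f_-}a\le\rho\,P^\tau f_-.$$

Since $0\le f_-\le\ell_B$, we obtain $P^\tau f\le(\rho-1)P^\tau f_-\le(\rho-1)_+D_k^*(P^\tau)$. □

The codebook $A_K$ depends only on the law of the observations, and its construction does not use $\Lambda$. The conclusion thus holds simultaneously for all true laws which satisfy $H(\Lambda)$ and are compatible with the observations. For example, if informative dropout contributes a factor $\Lambda=1.25$ in (4), then five centers fitted to the biased law do at least as well as the best four centers of the true law.

For $K=k$, the factor $\Lambda$ in Theorem 1 is elementary. Compensating for it through the high resolution order $K^{-2/(d+1)}$ of the distortion would suggest $\Lambda^{(d+1)/2}k$ points. Lemma 1 removes this exponential dependence on the dimension.

### 4.2 Exponential inequality

**Theorem 2.** *There is a universal constant $L$ with the following property. Let $n\ge2$, $a\in(0,1]$, $\Lambda\ge1$, $K\ge\Lambda k$ and $y\ge1$, and put*

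$$\rho=\frac{\Lambda k}K,\qquad\varepsilon=\frac{LR^2(K\log n+y)\log n}{n\,a\,h^2}.$$

*For either choice of weights, with probability at least $1-8e^{-y}$,*

$$D(P^\tau,\hat A_K)-D_k^*(P^\tau)\le\min\Big\{\frac\varepsilon{1-\rho},\;2\sqrt{\varepsilon D_k^*(P^\tau)}+2\varepsilon\Big\}+8R^2\Delta(a,\Lambda).\tag{5}$$

*The first term of the minimum is infinite when $\rho=1$. Under $H(\Lambda)$, with the corresponding $a$, the last term is zero.*

The proof is given in Section 7. When $\rho<1$, inequality (2) leaves room for relative errors in the estimation of $\mu f_+$ and $\mu f_-$, and relative errors can be controlled at the rate $1/n$. The difficulty is to do so without paying for the dimension. For this we use the fact that the codepoints lie in the convex hull of the data.

**Corollary 1.** *Under $H(\Lambda)$, for $n\ge2$ and $K>\Lambda k$,*

$$\mathbb E\big(D(P^\tau,\hat A_K)-D_k^*(P^\tau)\big)_+\le\frac{L'R^2}{a\,h^2}\cdot\frac{K^2}{K-\Lambda k}\cdot\frac{\log^2n}n,$$

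*where $L'$ is universal.*

*Proof.* Integrate the first bound in (5) with respect to $y$. □

For fixed $\Lambda$, $a$ and $h$, the choice $K=\lceil2\Lambda k\rceil$ gives the order $k\log^2n/n$. Under (1) with Kaplan-Meier weights, or for complete data, $K=k+1$ already gives the order $k^2\log^2n/n$. These bounds are uniform in the distribution. In particular, they need no lower bound on the gap $D_k^*(P^\tau)-D_K^*(P^\tau)$.

## 5 A greedy algorithm under censoring

Computing $\hat A_K$ is NP-hard, even in the plane ([Mahajan et al., 2012]). The proof of Theorem 2, however, uses only an approximate form of (2). This can be obtained by adding centers one at a time, as in the greedy quantization of [Luschgy and Pagès, 2015].

**Algorithm.** Compute $\hat\mu_n$, and return $\{0\}$ if it vanishes. Otherwise start from $B_0=\emptyset$, with the convention $\ell_\emptyset=4R^2$. For $j=1,2,\dots$:

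- Find a point $c_j$ in the convex hull of the support of $\hat\mu_n$ which maximizes the gain $\hat\mu_n(\ell_{B_{j-1}}-\|\cdot-c\|^2)_+$. Denote this gain by $\gamma_j$.
- Set $B_j=B_{j-1}\cup\{c_j\}$.

**Theorem 3.** *Theorem 2 and Corollary 1 remain true when $\hat A_K$ is replaced by $B_N$, with $N=K+\lceil k\log n\rceil$, and the error terms are computed with $N$ codepoints. That is, $\rho=\Lambda k/K$ is unchanged, $K$ is replaced by $N$ in $\varepsilon$, and $K^2$ is replaced by $KN$ in Corollary 1. For fixed $d$, each step takes a number of arithmetic operations polynomial in $n$.*

Thus the bounds keep the same form, but they count the larger codebook. This costs at most one more factor of order $\log n$ in the rate, a qualification of the short statement made in the abstract.

*Proof.* Let $B$ be a $k$-point codebook in the ball of radius $R$, and put $e_j=\hat\mu_n(\ell_{B_j}-\ell_B)$. The gains $\gamma_j=e_{j-1}-e_j$ are nonincreasing. By projection, no point outside the hull has a gain larger than $\gamma_j$ at step $j$. Hence

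$$e_j\le\hat\mu_n(\ell_{B_j}-\ell_B)_+\le\sum_{b\in B}\hat\mu_n(\ell_{B_j}-\|\cdot-b\|^2)_+\le k\gamma_{j+1}.\tag{6}$$

As in [Nemhauser et al., 1978], this gives $e_{j+1}\le(1-1/k)e_j$. Since $0\le e_0\le4R^2$, we get $e_{N-K}\le4R^2/n$.

Put $f=\ell_{B_N}-\ell_B$. Each of the last $K$ steps gains at least $\gamma_{N+1}$, and $\gamma_{N+1}\ge\hat\mu_nf_+/k$ by (6). Therefore

$$\hat\mu_nf_+-\hat\mu_nf_-=e_N\le\frac{4R^2}n-\frac Kk\,\hat\mu_nf_+,$$

and in particular

$$\hat\mu_nf_+\le\frac kK\,\hat\mu_nf_-+\frac{4R^2}n.\tag{7}$$

Section 7 proves (5) for every $N$-point codebook in the hull which satisfies (7), with $N$ in place of $K$ in $\varepsilon$.

It remains to implement one step. If the best gain is zero, any point of the support will do. Otherwise, let $c$ be a maximizer, and let $S$ be the set of support points $z$ with $\|z-c\|^2<\ell_{B_{j-1}}(z)$. The weighted mean of $S$ has a gain at least that of $c$. The set $S$ is determined by the signs of at most $n$ affine functions of $(c,\|c\|^2)\in\mathbb R^{d+2}$. For fixed $d$, the $O(n^{d+2})$ sign patterns of such functions can be listed in polynomial time ([Edelsbrunner et al., 1986]). It suffices to try the corresponding means. □

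## 6 Lower bounds

In this section, an estimator is any measurable, possibly randomized, function of the sample whose values are $K$-point codebooks.

### 6.1 Number of codepoints

**Theorem 4.** *Let $\Lambda>1$ and $2\le k\le K$. In each statement below, the family is a finite set of laws of $(T,X,C)$ with $X=0$. All its members give the same law of the observations, satisfy $\pi\ge1/\Lambda$ and $D_k^*(P^\tau)>0$, and satisfy $H(\Lambda)$ for both choices of weights.*

*(i) For every $r<\Lambda(k-1)/(K-1)$, there is a family such that every $K$-point codebook $A$ satisfies $D(P^\tau,A)\ge rD_k^*(P^\tau)$ for some member.*

*(ii) If $K<\Lambda(k-1)+1$, there are a family and a constant $c=c(k,K,\Lambda)>0$ such that, for every $n$ and every estimator $\hat A$, some member satisfies*

$$\mathbb ED(P^\tau,\hat A)-D_k^*(P^\tau)\ge cR^2.$$

Consequently, the smallest number of points with which the best $k$-point distortion can always be reached lies between $\Lambda(k-1)+1$ and $\lceil\Lambda k\rceil$. The ratio in Theorem 1 is exact for $K=k\ge2$, and it is always within a factor $k/(k-1)$ of the best ratio that a single codebook can guarantee.

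*Proof.* Fix an integer $M\ge k$ and a large number $q$. Put $t_0=1$ and $t_j=1+q^j$ for $1\le j\le M$, and take $\tau=t_M$. Multiplying all times by $R/t_M$ at the end restores the bound $R$.

For a set $U\subset\{1,\dots,M\}$ with $k-1$ elements, let $\lambda_j=\Lambda$ if $j\in U$ and $\lambda_j=1$ otherwise. Let $P_U$ give mass $\lambda_jq^{-2j}$ to $t_j$, for $j\ge1$, and the remaining mass to $t_0$. Given $T$, let $C=\infty$ with probability $\pi(T)$ and $C=0$ otherwise, where

$$\pi(t_j)=1/\lambda_j\quad(j\ge1),\qquad\pi(t_0)=\Lambda^{-1/2}/P_U(\{t_0\}).$$

Since $P_U(\{t_0\})\to1$ as $q\to\infty$, we have $1/\Lambda\le\pi\le1$ for large $q$. The law of $(Y,\delta)$ does not depend on $U$. Censoring occurs only at time zero, so $w$ is constant on the support of $T$, and $H(\Lambda)$ holds.

The codebook $\{t_0\}\cup\{t_j:j\in U\}$ shows that

$$0<D_k^*(P_U)\le M-k+1.\tag{8}$$

Now let $A$ be any $K$-point codebook. We claim that, for large $q$, there is a set $S\subset\{1,\dots,M\}$ with at most $K-1$ elements, depending only on $A$, such that

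$$D(P_U,A)\ge(1-q^{-1/2})^2\sum_{j\notin S}\lambda_j\qquad\text{for all }U.\tag{9}$$

If $A$ has no point below $1+q^{1/2}$, the atom $t_0$ alone contributes at least $q/2\ge\Lambda M$, and we take $S=\emptyset$. Otherwise, let $S$ be the set of $j$ such that $A$ meets the interval $[1+q^{j-1/2},1+q^{j+1/2})$. These intervals are disjoint, so $|S|\le K-1$. For $j\notin S$, the distance from $t_j$ to $A$ is at least $q^j(1-q^{-1/2})$. This proves (9).

For (i), take $M=K+k-2$ and choose $U$ disjoint from $S$. By (8) and (9), the ratio of distortions is at least $(1-q^{-1/2})^2\Lambda(k-1)/(K-1)$. This exceeds $r$ for large $q$.

For (ii), take $M\ge K$ and draw $U$ uniformly. Then $U$ is independent of the sample, hence of $S$. The average excess distortion is at least

$$(1-q^{-1/2})^2(M-K+1)\Big(1+\frac{(\Lambda-1)(k-1)}M\Big)-(M-k+1).$$

Letting first $q$ and then $M$ tend to infinity, this converges to $\Lambda(k-1)-(K-1)>0$. We fix $M$ and $q$ for which it is positive. □

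### 6.2 Rate of convergence

The next bound holds already for uncensored data.

**Theorem 5.** *There is a universal constant $c>0$ such that the following holds for $3\le k\le K$, $n\ge k$ and $d\ge2K$. For every estimator $\hat A$ based on $n$ uncensored observations, there is a law $P$ in the ball of radius $R$ with*

$$\mathbb ED(P,\hat A)-D_k^*(P)\ge cR^2\min\Big\{\sqrt{\frac kn},\;\frac{kK}{(K-k)\,n}\Big\}.$$

*Proof.* We take $R=1$ and denote the basis vectors of $\mathbb R^d$ by $b_1,\dots,b_d$. Put $m=\lfloor k/3\rfloor$ and $s=K-k$.

**1. The case $s>m/32$.** It suffices to obtain the order $k/n$. Draw indices $u_1,\dots,u_{k-1}$ independently and uniformly in $\{1,\dots,d\}$. Let $P$ be the mixture with $k-1$ components of weight $1/(2n)$ at the points $(0,b_{u_l})$, and the remaining weight at the origin. Then $D_k^*(P)=0$.

With probability at least $1/2$, no observation comes from component $l$. Given this event, $u_l$ is uniform and independent of $\hat A$. A codepoint is at distance less than $1/\sqrt2$ from at most one of the points $(0,b_j)$. As $d\ge2K$, the conditional expectation of $\ell_{\hat A}(0,b_{u_l})$ is at least $1/4$. The average distortion is therefore at least $(k-1)/(16n)$.

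**2. The case $s\le m/32$.** We adapt the construction by pairs of [Bartlett et al., 1998]. Put $M=k-m$, so that $2m\le M\le4m$, and

$$\eta=\max\Big\{\sqrt{\frac M{40n}},\frac{16s}m\Big\}\le\frac12,\qquad\theta=\frac M{320\,n\,\eta^2}\le\frac18.$$

For $\sigma\in\{-1,1\}^M$, let $P_\sigma$ consist of $M$ groups of equal mass. In group $j$, we have $X=b_j/\sqrt2$. The lifetime equals $1/2$ with probability $\theta_j=\theta(1+\sigma_j\eta)$, and $0$ otherwise. The cost of serving this group by its mean is

$$v_j=\frac{\theta_j(1-\theta_j)}{4M}=\bar v+\sigma_j\beta,\qquad\bar v\le\frac\theta{4M},\qquad\beta=\frac{\theta\eta(1-2\theta)}{4M}\ge\frac{3\theta\eta}{16M}.$$

Attach each point of a $K$-point codebook $A$ to the group whose covariate is nearest to its own. A codepoint is then at distance at least $1/2$ from every other group. A group with no attached point costs at least $1/(4M)\ge2(\bar v+\beta)$.

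A group $j$ with one attached point costs at least $v_j$. Indeed, either both of its atoms use that point, or one atom uses another point and costs at least $\theta_j/(4M)$.

If $N_0$ groups have no attached point, at most $m+s+N_0$ groups have two or more. Discard $N_0$ of the latter groups, or all of them if there are fewer, and let $S$ be the set of those which remain. Then $S$ depends only on $A$, and

$$|S|\le m+s,\qquad D(P_\sigma,A)\ge\sum_jv_j-\sum_{j\in S}v_j.$$

On the other hand, $k=M+m$ points suffice to represent any $m$ groups exactly and the others by their means.

Let $\sigma$ be uniform. Choosing the larger $v_j$ in each of $m$ disjoint pairs of groups gives

$$\mathbb ED_k^*(P_\sigma)\le M\bar v-m\bar v-m\beta/2.$$

When one sign is changed, the Kullback-Leibler divergence between the laws of the sample is at most $10n\theta\eta^2/M=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Hence $\mathbb E[\sigma_j\mathbb 1_{j\in S}]\le1/16$ for the set $S$ associated with $\hat A$, and

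$$\mathbb E\sum_{j\in S}v_j\le(m+s)\bar v+\frac{M\beta}{16}\le(m+s)\bar v+\frac{m\beta}4.$$

The average excess distortion is thus at least

$$\frac{m\beta}4-s\bar v\ge\frac\theta{4M}\Big(\frac{3m\eta}{16}-s\Big)\ge\frac{\theta\eta m}{32M}=\frac m{10240\,n\,\eta}.$$

Since $m\ge k/5$ and $K\le2k$, this is the announced bound. □

These laws satisfy $H(1)$ with unit weights and $a=h=1$. For Kaplan-Meier weights, take $\tau=1/2$ and mix each law equally with an atom at $(1,0)$. Then $a=1/2$ and $h\ge1/2$, and the lower bound persists because the new sample can be simulated from the old one.

Thus, for $\Lambda=1$ and fixed $a$ and $h$, Theorem 2 gives the dimension-free minimax rate up to a factor $\log^2n$ throughout the range $k\le K\le2k$. For every fixed $\Lambda$, the same is true at $K=\lceil2\Lambda k\rceil$, and no number of further points improves on the order $k/n$. We do not claim optimality of the rate when $\Lambda>1$ and $K$ is close to $\Lambda k$.

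## 7 Proof of Theorem 2

By scaling, we take $R=1$. Let $B$ be an optimal $k$-point codebook for $P^\tau$. We consider any measurable $N$-point codebook $\hat A$, contained in the convex hull of the support of $\hat\mu_n$, such that $f=\ell_{\hat A}-\ell_B$ satisfies (7). As before, $\hat A=\{0\}$ if $\hat\mu_n=0$. We prove (5) for $\hat A$, with $N$ in place of $K$ in $\varepsilon$. By Lemma 1, this covers $\hat A_K$ with $N=K$. Note that $|f|\le4$ on the unit ball.

**1. Approximation of the codepoints.** The next lemma combines Maurey's sampling argument ([Pisier, 1981]) with a perceptron argument, as used for covering numbers by [Zhang, 2002]. Each argument alone gives an entropy of order $\gamma^{-2}$ at precision $\gamma$. In succession they give $\gamma^{-1}$, in accordance with the multiplicativity of entropy numbers (see [Carl, 1985]).

**Lemma 2.** *Let $z_1,\dots,z_{2n}$ lie in the unit ball, and let $m\ge1$ be an integer. There is a set $\mathcal N_m$ of at most $(4n+1)^{2m}$ points such that, for every $c$ in the convex hull of the $z_i$, some $c'\in\mathcal N_m$ satisfies*

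$$\max_i\big|\,\|z_i-c'\|^2-\|z_i-c\|^2\big|\le5/m.$$

*Proof.* Let $\mathcal N_m$ be the set of points $m^{-1}\sum_{l=1}^{2m}v_l$ with each $v_l\in\{0,\pm z_1,\dots,\pm z_{2n}\}$.

The point $c$ is the mean of a distribution on the $z_i$. The average of $m$ independent draws from this distribution has mean squared error at most $1/m$. Hence some average $c'$ of $m$ of the $z_i$ satisfies $\|c-c'\|^2\le1/m$.

As long as $|\langle c-c',z_i\rangle|>1/m$ for some $i$, add $\pm z_i/m$ to $c'$, with the sign of this inner product. Each such step decreases $\|c-c'\|^2$ by more than $1/m^2$, so there are at most $m$ steps. At the end, $c'\in\mathcal N_m$, $\|c-c'\|^2\le1/m$, and $|\langle c-c',z_i\rangle|\le1/m$ for all $i$. By convexity, also $|\langle c-c',c\rangle|\le1/m$. The conclusion follows from

$$\|z_i-c'\|^2-\|z_i-c\|^2=2\langle z_i-c,c-c'\rangle+\|c-c'\|^2.\qquad\square$$

**2. Relative deviations.**

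**Lemma 3.** *There is a universal constant $L_1$ such that, with probability at least $1-5e^{-y}$, for both signs,*

$$\big|\sqrt{\mu f_\pm}-\sqrt{\mu_nf_\pm}\big|\le r:=L_1\sqrt{\frac{(N\log n+y)\log n}{nh}}.$$

*Proof.* Introduce an independent second sample, indexed by $n+1,\dots,2n$. For $i\le2n$, put

$$z_i=\delta_i\mathbb 1_{Y_i\le\tau}\,(Y_i,X_i),\qquad\omega_i=h\,\delta_i\mathbb 1_{Y_i\le\tau}\,w(Y_i)\in[0,1].$$

Let $\mathcal A$ be the class of $N$-point codebooks in the convex hull of $z_1,\dots,z_{2n}$. It contains $\hat A$ and is invariant under permutations of the double sample. Fix a sign $\sigma\in\{-1,1\}$. For $A\in\mathcal A$, define

$$\varphi(i)=\omega_i\big(\sigma(\ell_A-\ell_B)(z_i)\big)_+\in[0,4],\qquad S_A=\sum_{i\le n}\varphi(i),\qquad S_A'=\sum_{i>n}\varphi(i).$$

We first work conditionally on the double sample. Let $J=\lceil\log_2n\rceil$. For $1\le j\le J$, apply Lemma 2 with $m=2^j$ to each point of $A$, and call the resulting codebook $A^{(j)}$. Set $\varphi_0=0$ and

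$$\varphi_j(i)=\omega_i\big(\sigma(\ell_{A^{(j)}}-\ell_B)(z_i)-5\cdot2^{-j}\big)_+.$$

For $0\le j\le J$, we have $(\varphi-10\cdot2^{-j})_+\le\varphi_j\le\varphi$. The increments $\psi_j=\varphi_j-\varphi_{j-1}$ therefore satisfy $|\psi_j|\le\min(\varphi,20\cdot2^{-j})$.

For any $t>0$, splitting the sum at $2^j=20/t$ gives $\sum_{j\ge1}2^j\min(t,20\cdot2^{-j})^2\le80t$. With the Euclidean norm of $\mathbb R^{2n}$, it follows that

$$\sum_{j=1}^J2^j\|\psi_j\|^2\le80\,(S_A+S_A').\tag{10}$$

As $A$ ranges over $\mathcal A$, the vector $\psi_j$ takes at most $(4n+1)^{3N2^j}$ values. Let $\zeta_1,\dots,\zeta_n$ be independent random signs, and put $Z(\psi)=\sum_{i\le n}\zeta_i(\psi(i)-\psi(n+i))$. By Hoeffding's inequality,

$$P\big(|Z(\psi)|>2\|\psi\|\sqrt t\big)\le2e^{-t}.$$

Put $V=4N\log(4n+1)+y$. At level $j$, take $t=2^jV$, which is at least $3N2^j\log(4n+1)+j+y$. By a union bound, outside an event of probability at most $2\sum_{j\ge1}e^{-j-y}\le1.2\,e^{-y}$, we have $|Z(\psi_j)|\le2\|\psi_j\|\sqrt{2^jV}$ for all $j$ and all $A\in\mathcal A$.

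Moreover, $|Z(\varphi-\varphi_J)|\le10n2^{-J}\le10$. The Cauchy-Schwarz inequality and (10) now give

$$|Z(\varphi)|\le\sqrt{320JV(S_A+S_A')}+10\qquad\text{for all }A\in\mathcal A.$$

Exchanging observations $i$ and $n+i$ whenever $\zeta_i=-1$ preserves the law of the double sample, the class $\mathcal A$ and the sum $S_A+S_A'$. Hence the same bound holds for $|S_A-S_A'|$, with probability at least $1-1.2\,e^{-y}$. Since $|S_A-S_A'|=|\sqrt{S_A}-\sqrt{S_A'}|\,(\sqrt{S_A}+\sqrt{S_A'})$, it implies

$$\big|\sqrt{S_A}-\sqrt{S_A'}\big|\le\sqrt{320JV}+\sqrt{10}\qquad\text{for all }A\in\mathcal A.\tag{11}$$

We now remove the second sample. Given the first one, $S'_{\hat A}$ is a sum of i.i.d. variables with values in $[0,4]$. Its mean is $Q=nh\,\mu(\sigma f)_+$, and its variance is at most $4Q$. Since $(\sqrt t-\sqrt Q)^2\le(t-Q)^2/Q$, Markov's inequality shows that $|\sqrt{S'_{\hat A}}-\sqrt Q|\le\sqrt8$ with conditional probability at least $1/2$. This is also true if $Q=0$. Together with (11), it yields

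$$P\Big(\big|\sqrt{S_{\hat A}}-\sqrt Q\big|>\sqrt{320JV}+\sqrt{10}+\sqrt8\Big)\le2.4\,e^{-y}.$$

Finally, $S_{\hat A}=nh\,\mu_n(\sigma f)_+$. We divide by $\sqrt{nh}$ and take a union bound over the two signs. □

**3. The estimated weights.** For the Kaplan-Meier estimator $\hat F$ of a distribution function $F$, under independent censoring with distribution function $G$, [Bitouzé et al., 1999] proved that

$$P\Big(\sqrt n\,\sup_t(1-G(t))|\hat F(t)-F(t)|>\lambda\Big)\le2.5\exp(-2\lambda^2+L_0\lambda)$$

for all $\lambda>0$, where $L_0$ is universal. We apply this to $\hat G$, viewing $C^*$ as censored by $T^*$. Only times before $\tau$ matter, so infinite values may be replaced by finite values beyond $\tau$.

For $t\le\tau$, we have $(1-F^*(t-))(1-G^*(t-))=P(Y\ge t)\ge h$. Take $\lambda=L_0+\sqrt y$. With probability at least $1-2.5\,e^{-y}$,

$$\Big|\frac{w(Y_i)}{\hat w(Y_i)}-1\Big|\le\xi:=\frac{L_0+\sqrt y}{h\sqrt n}\qquad\text{for all }i\text{ with }Y_i\le\tau.\tag{12}$$

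For unit weights, (12) is trivial.

**4. Conclusion.** Write $\Delta=\Delta(a,\Lambda)$. The left-hand side of (5) is at most $4$. If $\Delta>1$, there is nothing to prove. The same is true if $\xi>1/2$, since then $\varepsilon\ge4$ for $L$ large enough. We assume $\Delta\le1$ and $\xi\le1/2$, and work on the event where Lemma 3 and (12) hold. Its probability is at least $1-8e^{-y}$.

Put $u=\mu f_+/a$ and $v=\mu f_-/(\Lambda a)$. We have

$$1\le\frac ga+\Big(1-\frac ga\Big)_+,\qquad1\ge\frac g{\Lambda a}-\Big(\frac g{\Lambda a}-1\Big)_+.$$

Multiply the first inequality by $f_+$ and the second by $f_-$, and integrate with respect to $P^\tau$. Since $|f|\le4$ and $f_-\le\ell_B$, we get

$$P^\tau f\le u-v+4\Delta,\qquad v\le D_k^*(P^\tau)+4\Delta\le8.\tag{13}$$

For $\xi\le1/2$, we have $(1+\xi)/(1-\xi)\le(1+2\xi)^2$. Thus (7) and (12) imply

$$\mu_nf_+\le(1+2\xi)^2\frac kK\,\mu_nf_-+\frac6n.$$

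Take square roots, apply Lemma 3 on both sides, and divide by $\sqrt a$. This gives

$$\sqrt u\le(1+2\xi)\sqrt{\rho v}+\frac{3r+\sqrt{6/n}}{\sqrt a}\le\sqrt{\rho v}+\sqrt\varepsilon.\tag{14}$$

The last inequality holds for $L$ large enough, because $\rho v\le8$, $a\le1$ and $h\le1$.

If $\rho<1$, the Cauchy-Schwarz inequality applied to (14) gives

$$u\le\big(\rho+(1-\rho)\big)\Big(v+\frac\varepsilon{1-\rho}\Big)=v+\frac\varepsilon{1-\rho}.$$

For every $\rho\le1$, (13) and (14) also give

$$u-v\le2\sqrt{\varepsilon v}+\varepsilon\le2\sqrt{\varepsilon D_k^*(P^\tau)}+2\varepsilon+4\Delta.$$

Inserting these two bounds in the first inequality of (13) proves (5). □

## References

[Antos et al., 2005] Antos, A., Györfi, L., and György, A. (2005). Individual convergence rates in empirical vector quantizer design. *IEEE Trans. Inform. Theory*, 51(11):4013–4022.

[Appert and Catoni, 2021] Appert, G. and Catoni, O. (2021). New bounds for k-means and information k-means. arXiv:2101.05728.

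[Aronow and Lee, 2013] Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 100(1):235–240.

[arXiv:2612.45100] Optimal rates for learning k-means (2027). Preprint, arXiv:2612.45100.

[Arya et al., 2004] Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., and Pandit, V. (2004). Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 33(3):544–562.

[Bartlett et al., 1998] Bartlett, P. L., Linder, T., and Lugosi, G. (1998). The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inform. Theory*, 44(5):1802–1813.

[Bitouzé et al., 1999] Bitouzé, D., Laurent, B., and Massart, P. (1999). A Dvoretzky-Kiefer-Wolfowitz type inequality for the Kaplan-Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.*, 35(6):735–763.

[Bousquet and Zhivotovskiy, 2021] Bousquet, O. and Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Inf. Inference*, 10(4):1389–1421.

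[Bucklew, 1984] Bucklew, J. A. (1984). Two results on the asymptotic performance of quantizers. *IEEE Trans. Inform. Theory*, 30(2):341–348.

[Carl, 1985] Carl, B. (1985). Inequalities of Bernstein-Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 35(3):79–118.

[Czado and Van Keilegom, 2023] Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika*, 110(3):721–738.

[Edelsbrunner et al., 1986] Edelsbrunner, H., O'Rourke, J., and Seidel, R. (1986). Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 15(2):341–363.

[Gray and Linder, 2003] Gray, R. M. and Linder, T. (2003). Mismatch in high-rate entropy-constrained vector quantization. *IEEE Trans. Inform. Theory*, 49(5):1204–1217.

[Gribkova, 2015] Gribkova, S. (2015). Vector quantization and clustering in the presence of censoring. *J. Multivariate Anal.*, 140:220–233.

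[Levrard, 2015] Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.*, 43(2):592–619.

[Linder, 2002] Linder, T. (2002). Learning-theoretic methods in vector quantization. In volume 434 of *CISM Courses and Lectures*, pages 163–210. Springer, Vienna.

[Luschgy and Pagès, 2015] Luschgy, H. and Pagès, G. (2015). Greedy vector quantization. *J. Approx. Theory*, 198:111–131.

[Mahajan et al., 2012] Mahajan, M., Nimbhorkar, P., and Varadarajan, K. (2012). The planar k-means problem is NP-hard. *Theoret. Comput. Sci.*, 442:13–21.

[Makarychev et al., 2016] Makarychev, K., Makarychev, Y., Sviridenko, M., and Ward, J. (2016). A bi-criteria approximation algorithm for k-means. In *Proc. APPROX/RANDOM 2016*.

[Miller, 1977] Miller, D. R. (1977). A note on independence of multivariate lifetimes in competing risks models. *Ann. Statist.*, 5(3):576–579.

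[Nemhauser et al., 1978] Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14:265–294.

[Pisier, 1981] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

[Satten and Datta, 2001] Satten, G. A. and Datta, S. (2001). The Kaplan-Meier estimator as an inverse-probability-of-censoring weighted average. *Amer. Statist.*, 55(3):207–210.

[Stute, 1993] Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.*, 45(1):89–103.

[Tan, 2006] Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *J. Amer. Statist. Assoc.*, 101(476):1619–1637.

[Tedesco, 2026] Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

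[Tsiatis, 1975] Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Nat. Acad. Sci. USA*, 72(1):20–22.

[Zhang, 2002] Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2:527–550.

[Zheng and Klein, 1995] Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 82(1):127–138.
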